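# The Best Weighting in Hindsight: Universal Portfolios with Any Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

The μ-weighted universal portfolio with side-information of Cover and Ordentlich starts every state from the same weighting μ, fixed in advance. When the states are numerous, the choice of μ changes the exponential growth rate of wealth. We ask what it costs to do as well as the best μ in hindsight.

For $m$ stocks, $n$ days and no limit on the number of states, the minimax regret in log wealth has exact order $\kappa=n^{(m-1)/(m+1)}$. With $k\le\kappa$ states it is $\frac{m+1}{2}k\log(\kappa/k)+O(k)$. A single explicit portfolio, which knows neither $n$ nor $k$, attains both bounds on every sequence. Within the same bounds it tracks every strategy whose wealth ignores the order of the days and the names of the states. The coefficient of $\kappa$ in the minimax regret tends to $1/2$ as the number of stocks grows.

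**Keywords:** Universal investment, side information, empirical Bayes, Pólya tree, minimax regret.

## 1 Introduction

An investor divides wealth among $m$ stocks on each of $n$ days. A state $y_i$ of side-information is revealed before day $i$, and a vector $\mathbf x_i$ of price relatives after it. Both sequences are arbitrary. Cover and Ordentlich [1] take as their target the wealth $S_n^*$ of the best state-constant rebalanced portfolio. They pursue it by running a separate μ-weighted universal portfolio [2] in each state. With $k$ states and the Dirichlet$(1/2,\dots,1/2)$ weighting, their regret in log wealth is at most $\frac{k(m-1)}2\log(n+1)+k\log2$.

This leaves what they call a dimensionality tradeoff. Once $k$ is proportional to $n$, no sequential investor can track $S_n^*$, and their portfolio can lose money exponentially fast on side-information that is merely useless. In this regime μ matters, because every state pays separately for a poor choice. Yet the states, taken together, reveal which μ would have been good. *What does it cost to achieve the wealth $S_n^\circ$ of the best μ in hindsight?*

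The answer is as follows. Put $\kappa=n^{(m-1)/(m+1)}$. We construct a sequential portfolio whose wealth $\hat S_n$ satisfies
$$\log\hat S_n\ \ge\ \log S_n^\circ-60\lceil\log_2m\rceil\,\kappa$$
for every $n$ and every pair of sequences, whatever the number of states. No sequential portfolio improves on the order $\kappa$, which for two stocks is $n^{1/3}$. Thus the growth rate of the best weighting is always attainable. The order of the regret increases with $k$ until $k$ reaches $\kappa$, and then stops increasing.

There is a second reason to consider this target. The wealth $S_n^*$ is unchanged if the days are reordered or the states renamed. With an unlimited supply of states, $S_n^\circ$ turns out to be the most that any sequential portfolio with these two symmetries can earn. When the number of states is fixed, such a portfolio can earn somewhat more. Our bounds hold against that larger target too.

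Earlier work on portfolios uses other targets. Ordentlich and Cover [3] find the minimax regret for one state. Cross and Barron [4] and Bhatt, Ryu and Kim [5] allow infinitely many states but restrict the map from states to portfolios. Here the states are bare labels.

The question is an individual sequence form of Robbins's compound decision problem [6], and the best μ is the maximum likelihood mixing distribution of Kiefer and Wolfowitz [7]. Our two targets correspond to the simple and the permutation invariant rules compared in [8, 9, 10]. Estimation of a population of Bernoulli parameters is studied in [11], and priors on priors in [12]. These works assume a stochastic model. The closest worst case results we know are in data compression [13, 14], and are discussed in Section 4.1.

The difficulty is that μ is infinite-dimensional and the states may occur with very different frequencies. Many rare states determine the coarse features of μ accurately, while a few frequent states determine its fine features roughly. Our bound for a single grid of portfolios has an extra logarithmic factor. We remove it by drawing μ from a Pólya tree [15] and approximating the best portfolios by a random procedure that acts on all scales at once.

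Section 2 defines the targets and Section 3 the portfolio. Section 4 proves the bounds, Section 5 gives an example, and Section 6 treats computation.

## 2 Preliminaries

Logarithms are natural unless a base is shown. Throughout,
$$m\ge2,\qquad d=m-1,\qquad \lambda=\lceil\log_2m\rceil,\qquad \kappa=n^{d/(d+2)}.$$
The simplex of portfolios is $\mathcal B$, and $D(\mathbf b\|\mathbf c)=\sum_jb_j\log(b_j/c_j)$. The vectors $\mathbf x_i\in\mathbb R_+^m$ are nonzero. The states $y_i$ lie in a finite or countable set $\mathcal Y$ and may depend on the market in any way. A *sequential portfolio* chooses $\mathbf b_i\in\mathcal B$ as a function of $\mathbf x^{i-1}$ and $y^i$, and earns $S_n=\prod_{i\le n}\mathbf b_i\cdot\mathbf x_i$.

### 2.1 The targets

Let $S_n(\mathbf b|y)=\prod_{i\le n:\,y_i=y}\mathbf b\cdot\mathbf x_i$, so that $S_n^*=\prod_y\max_{\mathbf b}S_n(\mathbf b|y)$. For a probability measure μ on $\mathcal B$, the wealth of the μ-weighted portfolio of [1] and its best value are
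$$S_n^\mu=\prod_y\int S_n(\mathbf b|y)\,d\mu(\mathbf b),\qquad S_n^\circ=\max_\mu S_n^\mu. \tag{1}$$

Suppose that exactly $k$ states occur in $y^n$, and call them $1,\dots,k$. Define
$$F(\mathbf b_1,\dots,\mathbf b_k)=\frac1{k!}\sum_\sigma\prod_{y=1}^kS_n(\mathbf b_{\sigma(y)}|y),\qquad S_n^\sharp=\max_{\mathcal B^k}F, \tag{2}$$
where σ ranges over permutations. An investor earns $S_n^\sharp$ by choosing a list of $k$ portfolios in hindsight and spreading the initial wealth over all ways of assigning them to the states. We have
$$k^{-k}S_n^*\le S_n^\circ\le S_n^\sharp\le S_n^*. \tag{3}$$
For the first inequality, let μ put mass $1/k$ on the best portfolio of each state. The second holds because $S_n^\mu$ is the mean of $F$ at $k$ independent draws from μ. The third holds term by term.

### 2.2 Symmetric portfolios

Any family of random portfolios $(\mathbf B(y))_{y\in\mathcal Y}$ defines a sequential portfolio
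$$\mathbf b_i=\frac{E\big[\mathbf B(y_i)\prod_{t<i}\mathbf B(y_t)\cdot\mathbf x_t\big]}{E\big[\prod_{t<i}\mathbf B(y_t)\cdot\mathbf x_t\big]},\qquad\text{with}\qquad S_n=E\prod_{i\le n}\mathbf B(y_i)\cdot\mathbf x_i. \tag{4}$$
The choice of $\mathbf b_i$ is immaterial if the denominator vanishes. Call a sequential portfolio *symmetric* if, for every $n$, its wealth is invariant under permutations of the pairs $(\mathbf x_i,y_i)$ and under permutations of $\mathcal Y$.

**Proposition 1** *The wealths of the symmetric portfolios are exactly those of the form (4) with $(\mathbf B(y))$ exchangeable. On a given sequence, the largest of them is $S_n^\circ$ if $\mathcal Y$ is infinite. It is $S_n^\sharp$ if $\mathcal Y$ is finite and all its states occur.*

**Proof:** An exchangeable family clearly gives a symmetric portfolio. Conversely, the wealth $S_n=S_{n-1}\,\mathbf b_n\cdot\mathbf x_n$ is always linear in $\mathbf x_n$. By symmetry it is linear in each $\mathbf x_i$, so
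$$S_n=\sum_{j^n}q(j^n|y^n)\prod_ix_{ij_i},$$
where $q(j^n|y^n)\ge0$ is the wealth when $\mathbf x_i$ is the $j_i$th unit vector. (Such multilinear strategies appear in [1, Section 4.2] and [16].)

Summing $q(j^n|y^n)$ over $j_n$ gives $q(j^{n-1}|y^{n-1})$. By Kolmogorov's extension theorem there is an array $J(y,t)$, $y\in\mathcal Y$, $t\ge1$, with
$$\Pr\{J(y_i,t_i)=j_i,\ i\le n\}=q(j^n|y^n)$$
whenever the pairs $(y_i,t_i)$ are distinct. Its law is invariant under separate permutations within the rows. De Finetti's theorem for such arrays [17, Section 3] says that the rows have limiting frequency vectors $\mathbf B(y)$, given which the entries are independent and $J(y,t)$ has law $\mathbf B(y)$. This is (4). Renaming states permutes the rows, so $(\mathbf B(y))$ is exchangeable.

If $\mathcal Y$ is infinite, de Finetti's theorem makes $(\mathbf B(y))$ a mixture of i.i.d. families, so $S_n$ is an average of the $S_n^\mu$. If $\mathcal Y=\{1,\dots,k\}$, then $S_n=EF(\mathbf B(1),\dots,\mathbf B(k))$. The maxima are attained by an i.i.d. family and by a randomly permuted list, respectively. □

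### 2.3 Problem statement

We wish to determine
$$R_n(k)=\inf\ \sup_{\mathbf x^n,y^n}\ \log\frac{S_n^\circ}{S_n}.$$
The infimum is over all sequential portfolios, which may depend on $n$ and $k$ and need not be symmetric. The supremum is over sequences in which at most $k$ states occur. Thus $R_n=R_n(n)$ is the regret when the side-information is unrestricted.

## 3 Universal portfolios with a random weighting

Let μ be a random probability measure on $\mathcal B$. Given μ, draw the $\mathbf B(y)$ independently from it. The portfolio (4) then earns
$$\hat S_n=ES_n^\mu=EF(\mathbf B(1),\dots,\mathbf B(k)). \tag{5}$$
Since μ is shared, the outcomes in one state influence the investment in the others.

**Definition 1 (Tree weighting)** *Take a finite rooted tree with all leaves at depth $L$. Each internal vertex $v$ divides its mass among its $r_v$ children according to a probability vector drawn uniformly from the simplex. Each leaf $w$ carries a random probability measure $\mu_w$ on $\mathcal B$. All these choices are independent. The root has mass one, and $\mu=\sum_w\mathrm{mass}(w)\,\mu_w$.*

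Put $\nu_w=E\mu_w$ for a leaf. For an internal vertex, let $\nu_v$ be the average of ν over its children.

Our main choice of tree uses coordinates on $\mathcal B$. Divide the stocks into two groups of sizes as equal as possible, and continue until only single stocks remain. There are $d$ divisions, and each stock takes part in at most λ of them. For $u\in[0,1]^d$, let $\Phi(u)$ be the portfolio that splits the money at the $j$th division in the proportions $\sin^2(\pi u_j/2)$ and $\cos^2(\pi u_j/2)$. The map Φ is onto $\mathcal B$.

**Definition 2 (Dyadic universal portfolio)** *Give the cube $[0,1]^d$ mass one. Independently, let every dyadic cube divide its mass among its $2^d$ subcubes according to a uniformly distributed probability vector. This defines a random measure on nested sequences of closed cubes, hence on their limit points. Let μ be its image under Φ. The dyadic universal portfolio is the resulting portfolio (4).*

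This μ is a tree weighting of depth $L$ for every $L$. For each cube $I$, the measure $\nu_I$ is the image of the uniform distribution on $I$. With two stocks and one state, the portfolio is the Dirichlet$(1/2,1/2)$ weighted portfolio of [1].

## 4 Main theorems: Uniform bounds

The first two theorems bound the regret of the dyadic universal portfolio. They are stated for the larger target $S_n^\sharp$, and hold for $S_n^\circ$ by (3).

**Theorem 1** *For all $n$, $\mathbf x^n$ and $y^n$, the dyadic universal portfolio satisfies*
$$\log\frac{S_n^\sharp}{\hat S_n}\le60\lambda\kappa .$$

**Theorem 2** *If at most $k\le\kappa$ states occur in $y^n$, the same portfolio satisfies*
$$\log\frac{S_n^\sharp}{\hat S_n}\le\frac{m+1}2\,k\log\frac\kappa k+12mk .$$

The next two give the minimax regret. They remain true with $S_n^\sharp$ in the definition of $R_n(k)$.

**Theorem 3** *With constants depending only on $m$,*
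$$R_n(k)=\begin{cases}\dfrac{m+1}2\,k\log\dfrac\kappa k+O(k),&1\le k\le\kappa,\\[2mm] \Theta(\kappa),&k\ge\kappa.\end{cases}$$

**Theorem 4** *Both $\liminf_{n}R_n/\kappa$ and $\limsup_{n}R_n/\kappa$ are $\frac12+O\big(\frac{\log m}m\big)$, with an absolute constant.*

The proofs use four lemmas. The first shows that perturbing the best list costs only a weighted relative entropy. Its proof is the Jensen argument of Baum et al. [18]. For $k=1$ it is essentially the inequality of Barron and Cover [19]. We use the convention $0\cdot\infty=0$.

**Lemma 1** *Let $(\mathbf b_1,\dots,\mathbf b_k)$ maximize $F$. There are numbers $\tau_z\ge0$ with sum $n$ such that, for all $\mathbf c_1,\dots,\mathbf c_k\in\mathcal B$,*
$$\log F(\mathbf c_1,\dots,\mathbf c_k)\ge\log S_n^\sharp-\sum_z\tau_zD(\mathbf b_z\|\mathbf c_z).$$

**Proof of Lemma 1:** The function $F$ is a polynomial in $km$ variables, homogeneous of degree $n$, with nonnegative coefficients. Choose one of its monomials with probability proportional to its contribution at the maximizer. Let $t_{zj}$ be the expected exponent of the $(z,j)$ variable, and put $\tau_z=\sum_jt_{zj}$. Then $\sum_z\tau_z=n$, and $t_{zj}>0$ implies $b_{zj}>0$. Jensen's inequality gives
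$$\log\frac{F(\mathbf c_1,\dots,\mathbf c_k)}{S_n^\sharp}\ge\sum_{z,j:\,t_{zj}>0}t_{zj}\log\frac{c_{zj}}{b_{zj}}. \tag{6}$$
Take $c_{zj}=t_{zj}/\tau_z$ whenever $\tau_z>0$. The right side becomes $\sum_z\tau_zD(\mathbf c_z\|\mathbf b_z)$, while the left side is at most zero. Hence $t_{zj}=\tau_zb_{zj}$ for all $z$ and $j$. Substituting this in (6) proves the lemma. □

The second lemma is the main step. Blum and Kalai [20] observed that a fraction $\varepsilon^{r-1}$ of the probability vectors on $r$ points dominate $1-\varepsilon$ times a given one. We use a discrete version of this at every vertex, with a different ε at each depth.

**Lemma 2** *Let μ be a tree weighting, and let $A_i$ be the sum of $r_v-1$ over the vertices of depth $i$. Suppose each $\mathbf b\in\mathcal B$ is assigned a path $v_0(\mathbf b),\dots,v_L(\mathbf b)$ from the root to a leaf, with*
$$\int D(\mathbf b\|\mathbf c)\,d\nu_{v_i(\mathbf b)}(\mathbf c)\le\delta_i<\infty,\qquad 0\le i\le L.$$
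*Then, for any $\varepsilon_0,\dots,\varepsilon_{L-1}\in(0,1)$,*
$$\log\frac{S_n^\sharp}{\hat S_n}\le\sum_{i<L}A_i\log\frac1{\varepsilon_i}+n\Big(\delta_L+\sum_{i<L}\varepsilon_i\delta_i\Big). \tag{7}$$
*Also, if $N_v$ counts the members of a maximizing list whose paths pass through $v$, then*
$$\log\frac{S_n^\sharp}{\hat S_n}\le\sum_{v\ \mathrm{internal}}\log\binom{N_v+r_v-1}{r_v-1}+n\delta_L. \tag{8}$$

**Proof of Lemma 2:** Generate the portfolios in (5) by dropping $k$ balls from the root. Given the probability vectors at the vertices, the balls descend independently. If ball $z$ reaches leaf $w_z$, draw $\mathbf B(z)$ from $\mu_{w_z}$.

Let $N=(N_v)$ record the number of balls through each vertex. Under a uniformly distributed probability vector, all possible vectors of counts at the children of $v$ are equally likely. So $N$ has law
$$P(N)=\prod_{v\ \mathrm{internal}}\binom{N_v+r_v-1}{r_v-1}^{-1}.$$
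Because $F$ is symmetric, its conditional mean given $(w_1,\dots,w_k)$ depends only on $N$. Call it $G(N)$, so that $\hat S_n=\sum_NP(N)G(N)$. Given the leaves, $\mathbf B(z)$ has marginal law $\nu_{w_z}$. By Lemma 1 and Jensen's inequality,
$$\log G(N)\ge\log S_n^\sharp-\sum_z\tau_z\int D(\mathbf b_z\|\mathbf c)\,d\nu_{w_z}(\mathbf c) \tag{9}$$
for *every* assignment $(w_z)$ with counts $N$. Taking $w_z=v_L(\mathbf b_z)$ and using $\hat S_n\ge P(N)G(N)$ proves (8).

For (7), drop the balls in a second way. Every ball starts out *guided*. At depth $i$, each guided ball is released with probability $\varepsilon_i$, independently, and is *free* from then on. If ball $z$ remains guided, it moves to $v_{i+1}(\mathbf b_z)$. The free balls at a vertex, including those just released, descend as before, using a fresh uniform probability vector for that vertex. Let $Q$ be the resulting law of $N$. By Jensen's inequality,
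$$\log\hat S_n\ge E_Q\log G(N)-D(Q\|P). \tag{10}$$

Viewed alone, a free ball moves to a uniformly chosen child at every step. If ball $z$ is released at depth $i$, the mean of $\nu_{w_z}$ is therefore $\nu_{v_i(\mathbf b_z)}$. Release at depth $i$ has probability at most $\varepsilon_i$. Averaging (9) gives
$$E_Q\log G(N)\ge\log S_n^\sharp-n\Big(\delta_L+\sum_{i<L}\varepsilon_i\delta_i\Big). \tag{11}$$

It remains to bound $D(Q\|P)$. Let $T$ record the depth, if any, at which each ball is released. At a vertex $v$, let $g_v$ balls leave guided and $M_v$ leave free, and let $f_v\le M_v$ be the number released at $v$. Given $T$, the guided balls move deterministically, so $N$ determines all the counts of free balls. On its support, therefore,
$$Q(N|T)=\prod_v\binom{M_v+s_v}{s_v}^{-1},\qquad s_v=r_v-1.$$
By convexity of relative entropy,
$$D(Q\|P)\le\sum_vE\log\frac{\binom{g_v+M_v+s_v}{s_v}}{\binom{M_v+s_v}{s_v}}\le\sum_vE\log\frac{\binom{g_v+f_v+s_v}{s_v}}{\binom{f_v+s_v}{s_v}}. \tag{12}$$
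The second step holds because the ratio equals $\prod_{j=1}^{s_v}\big(1+g_v/(M_v+j)\big)$, which is nonincreasing in $M_v$.

Fix $v$ at depth $i$, and write $s=s_v$ and $\varepsilon=\varepsilon_i$. Given that $g_v+f_v=a$ guided balls arrive at $v$, the number $f_v$ is binomial with parameters $a$ and ε. The conditional mean of the last ratio in (12) is
$$\sum_{j=0}^a\binom aj\varepsilon^j(1-\varepsilon)^{a-j}\frac{\binom{a+s}s}{\binom{j+s}s}
=\varepsilon^{-s}\sum_{j=0}^a\binom{a+s}{j+s}\varepsilon^{j+s}(1-\varepsilon)^{a-j}\le\varepsilon^{-s}.$$
Jensen's inequality now gives $D(Q\|P)\le\sum_iA_i\log(1/\varepsilon_i)$. With (10) and (11), this proves (7). □

The other two lemmas concern the geometry of $\mathcal B$, and are proved after the theorems. Square roots of vectors are taken entrywise, norms are Euclidean, and $C$ denotes absolute constants.

**Lemma 3** *If $\mathbf c$ has positive entries, then*
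$$D(\mathbf b\|\mathbf c)\le2\big\|\sqrt{\mathbf b}-\sqrt{\mathbf c}\big\|^2\Big(1+\log\max_j\sqrt{b_j/c_j}\Big). \tag{13}$$
*If $u$ lies in a dyadic cube $I$ of side $2^{-i}$, then*
$$\int D(\Phi(u)\|\mathbf c)\,d\nu_I(\mathbf c)\le\pi^2\lambda4^{-i}. \tag{14}$$

**Lemma 4** *Fix $m$. For all small $\rho>0$ there is a set of at most $Cm^2(2\rho)^{-d}$ portfolios $\mathbf c$, each with $\min_j\sqrt{c_j}\ge\rho/(4\sqrt m)$, such that for every $\mathbf b\in\mathcal B$ some member satisfies*
$$\big\|\sqrt{\mathbf b}-\sqrt{\mathbf c}\big\|\le\rho,\qquad D(\mathbf b\|\mathbf c)\le(2+o(1))\rho^2.$$
*The term $o(1)$ tends to zero with ρ, uniformly in $\mathbf b$.*

**Proof of Theorem 1:** Assign to $\mathbf b=\Phi(u)$ a nested sequence of cubes containing $u$. By (14) we may take $\delta_i=\pi^2\lambda4^{-i}$. With $r=2^d$ we have $A_i=r^i(r-1)$. Choose
$$L=\Big\lfloor\frac{\log_2n}{d+2}\Big\rfloor,\qquad\varepsilon_i=16^{-(L-i)}.$$
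Then $r^L\le\kappa$ and $n4^{-L}\le4\kappa$. The first term of (7) is at most
$$r^L(r-1)\log16\sum_{s\ge1}sr^{-s}=r^L\frac r{r-1}\log16\le6\kappa.$$
The second is at most
$$n\pi^2\lambda4^{-L}\Big(1+\sum_{s\ge1}4^{-s}\Big)\le\frac{16}3\pi^2\lambda\kappa\le53\lambda\kappa.\qquad\square$$

**Proof of Theorem 2:** The claimed bound increases with $k$ on $[1,\kappa]$, so we may assume that exactly $k$ states occur. Use (8) with $L=\lceil\frac12\log_2(n/k)\rceil$, for which $n\delta_L\le\pi^2\lambda k$. Let $r=2^d$ and $i_0=\lfloor\log_rk\rfloor$. Since $k\le\kappa$, we have $i_0\le L$.

The product of the binomial coefficients at depth $i$ counts some of the ways to put $k$ identical balls into $s=r^{i+1}$ boxes. Its logarithm is thus at most
$$\log\binom{k+s}s\le k\log\Big(1+\frac sk\Big)+s\log\Big(1+\frac ks\Big)\le2\sqrt{ks}.$$
The depths $i<i_0$ therefore contribute at most $2k\sum_{j\ge0}2^{-j/2}\le7k$.

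At any depth the product is also at most $r^k$. Each of the remaining $L-i_0$ depths thus contributes at most $k\log r$, and
$$(L-i_0)\log r\le\frac d2\log\frac nk-\log k+2\log r=\frac{m+1}2\log\frac\kappa k+2d\log2.$$
Finally, $\lambda\le d$ gives $7+2d\log2+\pi^2\lambda\le12m$. □

**Proof of Theorem 3:** The upper bounds follow from Theorems 1 and 2. For the lower bounds we use the horse race argument of [3]. It is known [3, 21] that, as $\ell\to\infty$,
$$V_\ell:=\sum_{j^\ell}\max_{\mathbf b}\prod_{i=1}^\ell b_{j_i}\ \sim\ \gamma\,\ell^{d/2},\qquad\gamma=\frac{\sqrt\pi}{2^{d/2}\,\Gamma(m/2)}. \tag{15}$$

Let $1\le k'\le\min(k,n)$ and $\ell=\lfloor n/k'\rfloor$. Show each of $k'$ states for $\ell$ days, on which $\mathbf x_i$ ranges over the unit vectors. On any remaining days, use the first state and $\mathbf x_i=(1,\dots,1)$. Summed over these $m^{k'\ell}$ sequences, the wealth of any sequential portfolio is $1$, while $S_n^*$ sums to $V_\ell^{k'}$. Hence $S_n^*/S_n\ge V_\ell^{k'}$ on one of them. By (3),
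$$R_n(k)\ge k'\log\frac{V_\ell}{k'}. \tag{16}$$

By (15), $V_\ell\ge\gamma'(n/k')^{d/2}$ for some $\gamma'>0$ depending only on $m$. Therefore
$$R_n(k)\ge k'\Big(\frac{m+1}2\log\frac\kappa{k'}+\log\gamma'\Big).$$
For $k\le\kappa$, take $k'=k$. For $k\ge\kappa$, take $k'=\lfloor\xi\kappa\rfloor$, where $\xi=\xi(m)\in(0,1)$ is small enough to make the bracket at least $1$. For the finitely many $n$ with $\xi\kappa<1$, use (16) with $k'=1$ and $V_n\ge m$. □

**Proof of Theorem 4:** In (16), take $k'=\lfloor\kappa\,\gamma^{2/(m+1)}/e\rfloor$. Then (15) gives
$$\liminf_n\frac{R_n}\kappa\ge\frac{m+1}{2e}\,\gamma^{2/(m+1)}.$$
By Stirling's formula, $\log\gamma=-\frac m2\log\frac me+O(\log m)$. The right side is therefore $\frac12+O(\frac{\log m}m)$.

For the upper bound, take the portfolios of Lemma 4, and choose the integer $H$ with $2\rho\le2^{-H}<4\rho$. Attach each portfolio, as a leaf carrying a point mass, to a dyadic cube of depth $H$ containing one of its preimages under Φ. Keep only these cubes and their ancestors. This gives a tree weighting of depth $L=H+1$. Since $A_i$ is at most the number of vertices of depth $i+1$,
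$$A_i\le Cm^2(2\rho)^{-d}\,2^{-(H-i)},\qquad 0\le i\le H.$$

Assign to $\mathbf b$ the path to the leaf supplied by Lemma 4, so that $\delta_L=(2+o(1))\rho^2$. Each partial derivative of $\sqrt\Phi$ has norm at most $\pi/2$. Hence every leaf $\mathbf c'$ below $v_i(\mathbf b)$ satisfies
$$\Delta:=\big\|\sqrt{\mathbf b}-\sqrt{\mathbf c'}\big\|\le\rho+\frac\pi2d\,2^{-i}\le7m\rho\,2^{H-i},\qquad\max_j\sqrt{b_j/c'_j}\le1+\frac{4\sqrt m\,\Delta}\rho.$$
By (13) we may take $\delta_i=Cm^4\rho^28^{H-i}$ for $i\le H$. With $\varepsilon_i=m^{-5}16^{-(H-i)}$, inequality (7) yields
$$\log\frac{S_n^\sharp}{\hat S_n}\le Cm^3(2\rho)^{-d}+n(2\rho)^2\Big(\frac12+\frac Cm+o(1)\Big).$$
Choose ρ so that $(2\rho)^{d+2}=m^4/n$. Then $n(2\rho)^2=m^{8/(m+1)}\kappa$, and the first term is $C/m$ times this quantity. Thus
$$\limsup_n\frac{R_n}\kappa\le m^{8/(m+1)}\Big(\frac12+\frac Cm\Big)=\frac12+O\Big(\frac{\log m}m\Big).\qquad\square$$

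We now prove the two geometric lemmas.

**Proof of Lemma 3:** Write $D(\mathbf b\|\mathbf c)=\sum_j\big(b_j\log(b_j/c_j)-b_j+c_j\big)$. If $b_j>0$ and $t=\sqrt{c_j/b_j}$, the $j$th term equals
$$b_j\big[(1-t)^2+2(t-1-\log t)\big].$$
For $t\ge1$ we have $t-1-\log t\le(1-t)^2/2$. For $t<1$,
$$t-1-\log t=\sum_{l\ge2}\frac{(1-t)^l}l\le(1-t)^2\Big(\frac12+\log\frac1t\Big).$$
So the term is at most $2(\sqrt{b_j}-\sqrt{c_j})^2\big(1+\log^+\sqrt{b_j/c_j}\big)$, which is also true if $b_j=0$. Summing gives (13), since $\max_jb_j/c_j\ge1$.

For (14), first consider one division. Its angle $\theta=\pi u_j/2$ lies in an interval $[\alpha,\beta]\subset[0,\pi/2]$ of length $h=(\pi/2)2^{-i}$. The competing angle $\theta'$ is uniform on that interval. The squared norm in (13) is at most $h^2$. For $\alpha<\theta'<\theta$, the maximum in (13) is
$$\frac{\sin\theta}{\sin\theta'}\le\frac\theta{\theta'}\le\frac{\theta-\alpha}{\theta'-\alpha}.$$
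Its logarithm therefore has integral at most $\theta-\alpha$ over $(\alpha,\theta)$. Exchanging sine and cosine bounds the integral over $(\theta,\beta)$ by $\beta-\theta$. The mean relative entropy for this division is thus at most $4h^2=\pi^24^{-i}$.

By the chain rule, $D(\Phi(u)\|\Phi(u'))$ is the sum of the relative entropies of the divisions, each weighted by the mass that $\Phi(u)$ gives to the group being divided. These weights sum to at most λ. □

**Proof of Lemma 4:** For small ρ, the unit sphere of $\mathbb R^m$ can be covered by $Cm^2\rho^{-d}$ balls of radius ρ centered on it. This follows from the covering density bound $O(d\log d)$ of [22], and is elementary for $d\le2$. Let $U$ be a closed subset of normalized area $|U|>0$. Rotate the cover at random and keep the balls that meet $U$. Taking expectations shows that $2Cm^2|U|\rho^{-d}$ such balls cover $U$ when ρ is small.

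The vectors $\sqrt{\mathbf b}$ fill the positive orthant of the sphere, which has normalized area $2^{-m}$. Let $U_1$ and $U_2$ be its parts on which the least coordinate is, respectively, at least η and at most η. Fix a small $\eta>0$ with $|U_2|\le2^{-m}(3\sqrt m)^{-d}$. Cover $U_1$ with radius ρ and $U_2$ with radius $\rho'=\rho/(3\sqrt m)$. The total number of balls is as claimed.

For a center $\mathbf z$ of the first cover, put $\sqrt{\mathbf c}=\mathbf z$. Its coordinates are at least $\eta-\rho$. For $\sqrt{\mathbf b}$ in its ball, $\sqrt{b_j/c_j}\le1+\rho/(\eta-\rho)$.

For a center $\mathbf z$ of the second cover, put $z'_j=|z_j|+\rho'$ and $\sqrt{\mathbf c}=\mathbf z'/\|\mathbf z'\|$. Here $1\le\|\mathbf z'\|\le1+\sqrt m\rho'=1+\rho/3$, so $\sqrt{c_j}\ge\rho/(4\sqrt m)$. For $\sqrt{\mathbf b}$ in the ball we have $\sqrt{b_j}\le z_j'$. Hence
$$\sqrt{b_j/c_j}\le1+\rho/3,\qquad\big\|\sqrt{\mathbf b}-\sqrt{\mathbf c}\big\|\le(1+2\sqrt m)\rho'\le\rho.$$
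In both cases (13) completes the proof. □

### 4.1 Universal data compression

When the $\mathbf x_i$ are unit vectors, $S_n^\mu$ is the probability of the sequence of winners given the contexts $y^n$. Each context has its own memoryless source, drawn from μ. Our lower bounds come from horse races, so the theorems also describe the worst case redundancy of this class of codes. Over a binary alphabet, an unknown distribution of sources costs $\Theta(n^{1/3})$ bits when the contexts are unrestricted.

The exponent $1/3$ is familiar from the redundancy of patterns, determined up to logarithmic factors by Acharya et al. [13]. There the labels form an i.i.d. sequence whose pattern is to be encoded. Here they are given, and arbitrary. General entropy methods [14] give rates $n^{p/(p+2)}$, again up to logarithmic factors, for classes whose conditional probabilities have entropy exponent $p$. Lemma 1 lets us work with the $d$-dimensional simplex instead of the conditional probabilities of the mixtures.

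### 4.2 Discussion

Since $\hat S_n\le S_n^\circ$, Theorem 1 shows that the two targets are close:
$$S_n^\circ\le S_n^\sharp\le e^{60\lambda\kappa}S_n^\circ.$$
This is an individual sequence counterpart of the comparisons in [8, 9, 10].

It also bounds the regret against each state-constant rebalanced portfolio. Suppose such a portfolio earns $S_n$ and uses $s$ distinct portfolios, in $k_1,\dots,k_s$ of the $k$ observed states. At least $k_1!\cdots k_s!$ permutations in (2) reproduce it, so
$$\log\frac{S_n}{\hat S_n}\le\log\frac{k!}{k_1!\cdots k_s!}+60\lambda\kappa.$$
The investor pays for the assignment of portfolios to states. The portfolios themselves, however many there are, cost $O(\kappa)$ in total.

Universality in the sense of [1] is retained. Theorem 3 of [1] and concavity give $S_n^\circ\ge2^{-k}(1+n/k)^{-kd/2}S_n^*$. Hence $\hat S_n$ and $S_n^*$ agree to first order in the exponent whenever $k=o(n)$.

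## 5 Example

Take two horses with 2-for-1 odds, so that each $\mathbf x_i$ is $(2,0)$ or $(0,2)$. Let there be $k=n/2$ states, each shown twice. In a fraction $\alpha\le1/2$ of the states the two races have different winners. The other states are evenly divided between two wins for the first horse and two wins for the second. Without side-information, the best constant rebalanced portfolio earns $1$.

Let $p=\int b_1b_2\,d\mu$. Since $\int(b_1^2+b_2^2)\,d\mu=1-2p$,
$$S_n^\mu\le(4p)^{\alpha k}(2-4p)^{(1-\alpha)k},$$
with equality when μ treats the horses alike. A best weighting puts mass $2\alpha$ on $(1/2,1/2)$ and divides the rest equally between $(1,0)$ and $(0,1)$. The Dirichlet$(1/2,1/2)$ weighting has $p=1/8$. Their wealths are as follows.

| | Dirichlet$(1/2,1/2)$ | Best weighting |
|---|---|---|
| $\alpha=0$: the first race foretells the second | $(3/2)^k$ | $2^k$ |
| $\alpha=1/2$: the states are useless | $(3/4)^{k/2}$ | $1$ |
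| general α | $(3^{1-\alpha}/2)^k$ | $\big(2\alpha^\alpha(1-\alpha)^{1-\alpha}\big)^k$ |

Any fixed μ falls short of $S_n^\circ$ by an exponential factor for all but at most one value of α. The dyadic universal portfolio earns at least $S_n^\circ e^{-60n^{1/3}}$ for every α.

## 6 Computing the portfolio

We have no efficient algorithm for the dyadic universal portfolio. A tree of depth one, however, gives a portfolio that can be computed at the cost of a fractional power of $\log n$ in the regret.

**Proposition 2** *Fix $m$. Given $n\ge2$ and $\eta\in(0,1)$, a randomized sequential portfolio using a number of arithmetic operations polynomial in $n$ and $\log(1/\eta)$ achieves, on each sequence with probability at least $1-\eta$,*
$$\log\frac{S_n^\sharp}{S_n}=O\big(\kappa\,(\log n)^{2/(m+1)}\big).$$

**Proof:** For each of the $K=2^{dL}$ dyadic cubes $I$ of depth $L$, let $\mathbf c_I$ be the mean of $\nu_I$. By (14) and convexity, $D(\Phi(u)\|\mathbf c_I)\le\pi^2\lambda K^{-2/d}$ for $u\in I$. Attach these $K$ portfolios directly to the root. Then (8) gives
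$$\log\frac{S_n^\sharp}{\hat S_n}\le K\log(n+1)+\pi^2\lambda nK^{-2/d}.$$
This has the stated order when $K$ is of order $(n/\log n)^{d/(d+2)}$.

By (5), $\hat S_n$ is the wealth of the uniformly weighted universal portfolio in an auxiliary market. Its $K$ stocks are the $\mathbf c_I$, its trading days are the states, and day $y$ has price relatives $(S_n(\mathbf c_I|y))_I$. At time $i$, form this market from the first $i-1$ outcomes and omit the state $y_i$. Let $\hat{\mathbf w}$ be its next universal portfolio. Since the order of the auxiliary days is immaterial, (4) becomes
$$\hat{\mathbf b}_i=\frac{\sum_I\hat w_I\,S_{i-1}(\mathbf c_I|y_i)\,\mathbf c_I}{\sum_I\hat w_I\,S_{i-1}(\mathbf c_I|y_i)}. \tag{17}$$

The vector $\hat{\mathbf w}$ is the mean of a log-concave density. The sampling algorithm of Kalai and Vempala [23] estimates it within ε in each coordinate, with failure probability $\eta/n$, in time polynomial in $K$, $n$, $1/\varepsilon$ and $\log(1/\eta)$.

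Expanding the auxiliary wealth into monomials shows that $\hat w_I$ is an average of Laplace estimates $(\text{count}+1)/(\text{days}+K)$. Hence $\hat w_I\ge1/(n+K)$, and $\varepsilon=1/(4n(n+K))$ gives relative error at most $1/(4n)$ in every weight. Each day's return is then at least $1-1/(2n)$ times that of (17), so the final wealth is at least $\hat S_n/2$. □

## 7 Conclusion

We have not determined the coefficient of $\kappa$ for a fixed number of stocks, and the constant in Theorem 1 has not been optimized. We also do not know whether the exact order $\kappa$ can be attained in polynomial time.

The order of the minimax regret is determined for all $n$ and $k$. The best state-constant rebalanced portfolio passes out of reach as the states multiply, but the best weighting remains attainable. An investor who learns μ from all the states together comes within $O(n^{(m-1)/(m+1)})$ of its log wealth on every sequence, and no investor can guarantee a smaller order.
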